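# Adaptation in polynomial time over multiply penalized least squares estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares with $k$ weighted quadratic penalties, in a regression space of dimension $p$, generates a $k$-parameter family of symmetric linear estimators. We ask how closely a polynomial-time estimator can approach the smallest risk in the family when $k\le p^\gamma$. The penalties need not commute. The mean has bounded average square, and the errors are i.i.d. with finite fourth moment and consistently estimated variance.

(a) If each weight varies by at most a factor $\kappa$, a semidefinite program has limiting excess risk $O(q^{2/\gamma-1})$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

(b) If the total penalty is bounded, so that the smoothers have eigenvalues at least $1/b$, logarithmically many convex programs attain the oracle risk asymptotically whenever $\gamma<1/(15\sqrt b)$.

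Under the conjectured hardness of refuting random noisy parity equations, no polynomial-time estimator of any form improves, in the worst case, the exponent $2/\gamma$ in (a) as $\gamma\to0$, or the order $b^{-1/2}$ in (b). With unlimited time, the oracle risk is attainable in both settings for every $\gamma<1$.

*MSC:* Primary 62G08; secondary 62J07, 68Q17

*Keywords:* Estimated risk; Multiple smoothing parameters; Oracle inequality; Convex relaxation; Chebyshev polynomial; Computational lower bound

## 1. Introduction

Suppose that we observe
$$y=\eta+e,\qquad \eta=X\beta, \tag{1.1}$$
where $X$ is $n\times p$ of rank $p\ge2$. The errors $e_i$ are i.i.d. with mean zero, variance $\sigma^2$ and finite fourth moment. Write $|A|$ for the Frobenius norm, $\rho(A)$ for the spectral norm and $\preceq$ for the semidefinite order. An estimator $\hat\eta$ has loss $L(\hat\eta,\eta)=p^{-1}|\hat\eta-\eta|^2$ and risk $R(\hat\eta)=\mathrm EL(\hat\eta,\eta)$.

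Let $Q_1,\dots,Q_k$ be positive semidefinite. Put $H=X'X$, $U=XH^{-1/2}$ and $V_i=H^{-1/2}Q_iH^{-1/2}$. Minimizing $|y-X\beta|^2+\sum t_i\beta'Q_i\beta$ gives the fit
$$\hat\eta(t)=US(t)U'y,\qquad S(t)=M(t)^{-1},\qquad M(t)=I+\sum_{i=1}^kt_iV_i. \tag{1.2}$$
The weights $t$ range over a box $N$. The *oracle risk* is $r^*=\min_{t\in N}R(\hat\eta(t))$, and the *regret* of $\hat\eta$ is the positive part of $R(\hat\eta)-r^*$. An estimator *adapts* if its regret tends to zero as $p\to\infty$. We treat two kinds of family.

**Example 1.** *Weights of bounded ratio.* Here $N=[1,\kappa]^k$ with $\kappa>1$, and the penalties are arbitrary. For instance, a spline penalty of any strength may be split into $k$ local pieces, each adjustable within a factor $\kappa$. Set
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1.3}$$

**Example 2.** *Bounded total penalty.* Here $N=[0,1]^k$ and $\rho(I+\sum V_i)\le b$. The two difference penalties in the case study of Beran (2007) satisfy this with $b=41$. Splitting them into any number of separately weighted local pieces leaves $b$ unchanged.

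Beran (2007) proved, for fixed $k$, that choosing $t$ to minimize estimated risk yields adaptation. A covering argument extends this to $k=o(p)$ in both examples. However, estimated risk is not convex in $t$, and a grid search takes time exponential in $k$. The statistical theory therefore does not say whether the oracle risk can actually be reached when there are many penalties.

We take up this question for $k\le p^\gamma$, $0<\gamma<1$, assuming that $p^{-1}|\eta|^2$ is bounded and that $\sigma^2$ is estimated consistently. The estimator may leave the family (1.2). The plan is as follows:

- For Example 1, construct a polynomial-time estimator with limiting regret $O(q^{2/\gamma-1})$.
- For Example 2, construct a polynomial-time estimator that adapts whenever $\gamma<1/(15\sqrt b)$.
- Under a hardness hypothesis on random parity equations, prove lower bounds for *all* polynomial-time estimators.

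Under that hypothesis, the best worst-case limiting regret in Example 1 is positive for every $\gamma$ and equals $q^{(2+o(1))/\gamma}$ as $\gamma\to0$. In Example 2 it is zero below a critical exponent of order $b^{-1/2}$ and positive above it.

Earlier work is mainly of three kinds. The first bounds the statistical cost of tuning. It includes Kneip (1994) and Bellec and Yang (2019) on ordered smoothers, Bellec (2018) on finite lists of linear estimators, and Feng and Simon (2019) on many weights chosen by validation. For large $k$, these methods need a global search or an exponentially long list.

The second concerns the search itself. Gu and Wahba (1991) and Wood (2000) developed local optimization methods. Stephenson et al. (2021) showed that cross-validation can fail to be quasiconvex even for one weight, and Sharma (2026) proved NP-hardness for several tuning problems. Such results do not constrain estimators outside the family.

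The third, from learning theory, supplies several ideas used here. Shalev-Shwartz et al. (2011) replaced a nonconvex class by a space of polynomial approximants. Daniely et al. (2013), Barak and Moitra (2016) and Daniely (2016) derived limits on efficient prediction from the hardness of refuting random formulas, and the first two of these also used semidefinite relaxations to reduce sample size. Audibert (2007) exploited the gain from averaging two fits under squared loss. Refitting on polynomial functions of the current fit occurs in low-degree multicalibration (Gopalan et al., 2022).

The main new step is a matrix construction that halves the excess risk of the current linear estimator, for every mean vector at once, and is a polynomial in $t$ of degree $O(\sqrt b)$. Its degree does not grow with the accuracy sought. We know of no earlier result giving polynomial-time adaptation over polynomially many general noncommuting penalties, or the exponents above.

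## 2. Adaptive estimators computable in polynomial time

Let $z=U'y$, $\xi=U'\eta$ and $w=U'e$. For any $p\times p$ matrix $T$, symmetric or not, the estimator $UTU'y$ has loss, risk and Mallows (1973) estimated risk
$$\begin{aligned}
\ell(T)&=p^{-1}|Tz-\xi|^2,\\
r(T)&=p^{-1}\big[\sigma^2|T|^2+|(I-T)\xi|^2\big],\\
\hat r(T)&=p^{-1}\big[|(I-T)z|^2+\hat\sigma^2(2\operatorname{tr}T-p)\big].
\end{aligned}\tag{2.1}$$
All three are convex in $T$. We make three assumptions.

A1. Model (1.1) holds and $|\eta|^2\le ap$.

A2. An estimator $\hat\sigma^2\ge0$ is supplied with the data, and $v=\mathrm E|\hat\sigma^2-\sigma^2|$. In limit statements, $v\to0$ uniformly.

A3. The entries of $X$ and the $Q_i$, and the numbers $\kappa$ and $b$, are rational.

Throughout, $C$ denotes a constant depending only on $a$, $\sigma^2$ and $\mathrm Ee_1^4$.

**Remark.** A *polynomial-time estimator* is a possibly randomized Turing machine that receives $X$, the $Q_i$, and $\kappa$ or $b$, and reads successive binary digits of $y$ and $\hat\sigma^2$. Its running time is polynomial in the bit length of the rational inputs and of the integer parts of the data.

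The first theorem is the statistical benchmark. It is a routine extension of Beran's result.

**Theorem 1.** *Assume A1 and A2. In either example, with $\kappa$ or $b$ fixed, let $\hat t$ minimize $\hat r(S(t))$ over $N$. If $k=o(p)$, the regret of $\hat\eta(\hat t)$ tends to zero, uniformly over designs, penalties and means.*

*The sum-of-squares estimator.* For Example 1, put $M_0=M(1,\dots,1)$ and $W_i=M_0^{-1/2}V_iM_0^{-1/2}$. Fix an integer $h\ge0$. Expand $(\sum s_iW_i)^j$, $0\le j\le h$, as polynomials in $s$, and let $\mathcal B$ be the span of their coefficient matrices. These matrices are symmetric. Define
$$\mathcal T_h=\Big\{M_0^{-1/2}\Big(\sum_lB_l^2\Big)M_0^{-1/2}:\ B_l\in\mathcal B,\ \sum_lB_l^2\preceq2I\Big\}. \tag{2.2}$$
Let $\hat T$ minimize $\hat r$ over this convex set to within $1/p$, and put $\hat\eta_{\rm SS}=U\hat TU'y$.

**Theorem 2.** *Assume A1 to A3 in Example 1, and suppose that $K=\binom{k+h}{h}\le p$. Then $\hat\eta_{\rm SS}$ is computable in polynomial time, and*
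$$R(\hat\eta_{\rm SS})\le r^*+C\big[q^{2h+1}+(K/p)^{1/6}\log^3(2p)+v\big]. \tag{2.3}$$

The set (2.2) contains approximants of degree $2h$, but its statistical cost is that of degree $h$. If $k$ is a power of $p$, then $h$ must stay bounded, and the term $q^{2h+1}$ persists. The next construction removes this term in Example 2.

*The halving estimator.* Let $\psi_d$ be the Chebyshev polynomial of degree $d$. Take $d=\lceil4\sqrt b\,\rceil$ and
$$f(x)=\tfrac1{32}\big[1-\psi_d(1-32x/d^2)\big]. \tag{2.4}$$
Then $0\le f\le1/16$ on $[0,b]$. Also $f(0)=0$ and $f'(0)=1$, so $f(x)=x-x^2g(x)$ for a polynomial $g$. Given a matrix $T$, put $M=M(t)$ and
$$D=S(t)-T,\qquad Y=D-D'f(M)D,\qquad \Gamma(T,t)=\Big(I-\frac{Y'Y}{128}\Big)\Big(I-T-\frac Y2\Big). \tag{2.5}$$
The inverses of $M$ cancel in $Y$:
$$Y=g(M)+T'-Mg(M)T-T'Mg(M)-T'f(M)T. \tag{2.6}$$
With $f(x)=x$ and symmetric $T$, this would be the Newton increment of Schulz (1933) for inverting $M$.

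By (2.6), $\Gamma(T,t)$ is a polynomial in $t$ of degree at most $3d$. Let $\mathcal L(T)$ be the span of its coefficient matrices. Start from least squares, $T_0=I$. Given $T_j$, minimize $\hat r$ to within $1/p$ over the convex set
$$\{I-G:\ G\in\mathcal L(T_j),\ \rho(G)\le1\}, \tag{2.7}$$
and round the result as in Section 4.3 to obtain $T_{j+1}$. Stop at $J=\lceil\log_2p\rceil$, and put $\hat\eta_{\rm H}=UT_JU'y$.

**Theorem 3.** *Assume A1 to A3 in Example 2, and suppose that $K=\binom{k+3d}{3d}\le p$. Then $\hat\eta_{\rm H}$ is computable in polynomial time. Both $R(\hat\eta_{\rm H})-r^*$ and $\mathrm E|\hat r(T_J)-L(\hat\eta_{\rm H},\eta)|$ are at most*
$$C\big[\{K\log^2(2p)/p\}^{1/6}+v\big]. \tag{2.8}$$

In Theorems 2 and 3, the polynomial bounding the running time does not depend on $k$, $h$, $\kappa$ or $b$.

We turn to lower bounds. A *parity system* of order $m$ consists of $n_1$ equations in $n_0$ unknown signs,
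$$x_{i(j,1)}\cdots x_{i(j,m)}=\zeta_j,\qquad 1\le j\le n_1, \tag{2.9}$$
each involving $m$ distinct unknowns. In a *random* system, the index tuples and the signs $\zeta_j$ are independent and uniform.

**Hypothesis H.** There is a rational $\varepsilon\in(0,1/2)$ with the following property. For every $m\ge3$ and rational $\alpha\in(1,m/2)$, with $n_1=\lceil n_0^\alpha\rceil$, no randomized polynomial-time test does both of the following for all large $n_0$:

- accept with probability at least $2/3$ each system in which a fraction at least $1/2+\varepsilon$ of the equations can be satisfied simultaneously;
- accept a random system with probability at most $1/3$.

This is the usual conjecture that random XOR systems cannot be strongly refuted below $n_0^{m/2}$ equations. Versions of it appear in Feige (2002), Alekhnovich (2003), Barak and Moitra (2016) and Daniely (2016). Its analogue for the sum-of-squares hierarchy is a theorem (Schoenebeck, 2008).

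Now take standard normal errors, $\hat\sigma^2=1$ and $a=1$. For a given estimator, maximize regret over all designs, means and families in Example 1 that have dimension $p$ and $k\le p^\gamma$, and take the upper limit as $p\to\infty$. Let $\Delta_1(\kappa,\gamma)$ be the infimum of this quantity over polynomial-time estimators. Define $\Delta_2(b,\gamma)$ likewise for Example 2.

**Theorem 4.** *Assume Hypothesis H, and let $0<\gamma<1$. Then, for every rational $\kappa>1$,*
$$\Delta_1(\kappa,\gamma)\ge\frac{\varepsilon^2\gamma}{60\sqrt\kappa}\,q^{2/\gamma+1}. \tag{2.10}$$
*Moreover,*
$$\Delta_2(b,\gamma)\ge\frac{\varepsilon^2\gamma}{480}\qquad\text{if }\ \gamma\ge\frac{126}{\varepsilon\sqrt b}. \tag{2.11}$$
*Both bounds already hold for $X=I$.*

Some complexity hypothesis is unavoidable. If P = NP, estimated risk can be minimized over a grid in polynomial time, and the proof of Theorem 1 gives $\Delta_1=\Delta_2=0$.

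**Example 1** (*continued*). Apply Theorem 2 with the largest integer $h<1/\gamma$. This gives $\Delta_1\le Cq^{2/\gamma-1}$. Under Hypothesis H, (2.10) then yields
$$\lim_{\gamma\to0}\gamma\log\Delta_1(\kappa,\gamma)=2\log\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{2.12}$$
Thus the classical convergence factor of the conjugate gradient method also governs the regret of efficient estimators. If $k=p^{o(1)}$, the choice $h=\lfloor\log p/\{2\log(k+1)\}\rfloor$ gives adaptation unconditionally.

**Example 2** (*continued*). Here $K\le(k+1)^{3d}\le(k+1)^{15\sqrt b}$. Let $\gamma^*(b)$ be the supremum of those $\gamma\in(0,1)$ for which $\Delta_2(b,\gamma)=0$. Theorems 3 and 4 give
$$\frac1{15\sqrt b}\le\gamma^*(b)\le\frac{126}{\varepsilon\sqrt b}. \tag{2.13}$$
Only the second inequality uses Hypothesis H.

## 3. Case study: penalties on signed paths

This section builds the families behind Theorem 4 and bounds their oracle risk. Paths that encode a parity are familiar from query lower bounds for matrix functions (Berry et al., 2007; Montanaro and Shao, 2024). Tridiagonal quadratic forms are the classical worst case for gradient methods (Nesterov, 2004).

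Give equation $j$ of (2.9) a block of coordinates $\beta_{j,0},\dots,\beta_{j,m}$. Take $X=I$ and $p=n_1(m+1)$. Fix positive rationals $\lambda,u_0$ and a positive integer $\Lambda$. Put $\bar\beta_{j,l}=\beta_{j,l}$ at the two ends $l=0,m$, and $\bar\beta_{j,l}=\Lambda\beta_{j,l}$ in the interior. Define $k=2n_0+1$ penalties by
$$\begin{aligned}
\beta'Q_0\beta&=u_0\sum_j(\beta_{j,0}^2+\beta_{j,m}^2),\\
\beta'Q_{i,s}\beta&=\lambda\sum_{(j,l):\,i(j,l)=i}(\bar\beta_{j,l}-s\bar\beta_{j,l-1})^2,\qquad 1\le i\le n_0,\ s=\pm1.
\end{aligned}\tag{3.1}$$
The penalties do not involve the right sides $\zeta_j$. These enter only through the mean. With independent standard normal variables $g_j,\tilde g_j$, set
$$\eta_{j,0}=g_j,\qquad \eta_{j,m}=\zeta_j\operatorname{sign}(g_j)|\tilde g_j|,\qquad \eta_{j,l}=0\quad(0<l<m). \tag{3.2}$$

Suppose that $x$ satisfies a fraction at least $1/2+\varepsilon$ of the equations. Consider the weights $t_{i,x_i}=t_+$, $t_{i,-x_i}=t_-$ and $t_0=u/u_0$, with $t_+,t_-,u$ to be chosen. Multiply coordinate $(j,l)$ by $x_{i(j,1)}\cdots x_{i(j,l)}$. After this orthogonal change, every block of $M(t)$ has the same quadratic form $(1+u)(\bar\beta_0^2+\bar\beta_m^2)+\mathcal E(\bar\beta)$, where
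$$\mathcal E(\bar\beta)=\Lambda^{-2}\sum_{l=1}^{m-1}\bar\beta_l^2+\lambda\sum_{l=1}^m\big[t_+(\bar\beta_l-\bar\beta_{l-1})^2+t_-(\bar\beta_l+\bar\beta_{l-1})^2\big]. \tag{3.3}$$
The two end components of the mean in block $j$ now have unit variances and covariance $c_j=\pm2/\pi$. The sign is positive exactly when $x$ satisfies equation $j$. Hence the average of the $c_j$ is at least $4\varepsilon/\pi\ge\varepsilon$.

Minimizing $\mathcal E$ over the interior coordinates leaves, by symmetry, a form
$$\phi(\bar\beta_0^2+\bar\beta_m^2)-2\delta\bar\beta_0\bar\beta_m,\qquad|\delta|\le\phi. \tag{3.4}$$
Choose $u=(1+\delta^2)^{1/2}-\phi$. Let $\bar S$ be the common block of $S(t)$, and let $\omega$ be the sum of its interior diagonal entries. We will arrange that
$$0<\delta\le\phi\le\varepsilon/2,\qquad\omega\le\varepsilon\delta/40. \tag{3.5}$$
Then $3/4\le u\le1$. By the Schur complement formula, the submatrix of $\bar S$ on the two ends is
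$$\begin{pmatrix}1/2&\theta\\ \theta&1/2\end{pmatrix},\qquad\theta=\frac{\delta}{2+2(1+\delta^2)^{1/2}}\in[\delta/5,\delta/4].$$

This submatrix contributes variance $1/2+2\theta^2$ and expected squared bias $1/2+2\theta^2-2\theta c_j$ to block $j$. Because $\bar S^2\preceq\bar S$, the interior rows of $\bar S$ have total squared norm at most $\omega$. The remaining variance is therefore at most $2\omega$. So is the remaining squared bias, since the second moment matrix of the mean is at most $2I$.

Condition (3.5) gives $\theta\le\varepsilon/8$ and $\omega\le\varepsilon\theta/8$. Summing over blocks and averaging over (3.2), we obtain
$$p\,\mathrm Er^*\le n_1(1+4\theta^2-2\varepsilon\theta+4\omega)\le n_1(1-\varepsilon\theta)\le n_1(1-\varepsilon\delta/5), \tag{3.6}$$
provided that the chosen weights lie in $N$.

### 3.1. Weights of bounded ratio

Take $t_+=\kappa$, $t_-=1$ and $\lambda=\varepsilon/(4\kappa)$. Evaluating $\mathcal E$ at $(1,0,\dots,0)$ gives $\phi\le\lambda(\kappa+1)\le\varepsilon/2$. For each interior $l$ we have $\mathcal E\ge4\lambda\Lambda^2\beta_l^2$, so $\omega\le m/(4\lambda\Lambda^2)$.

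As $\Lambda\to\infty$, the minimizer of $\mathcal E$ with end values $0$ and $1$ tends to the solution of
$$\bar\beta_{l-1}+\bar\beta_{l+1}=\frac{2(\kappa+1)}{\kappa-1}\bar\beta_l=(q+q^{-1})\bar\beta_l,$$
namely $\bar\beta_l=(q^{-l}-q^l)/(q^{-m}-q^m)$. Differentiating (3.3) and (3.4) in $\bar\beta_0$ at the minimizer gives
$$\delta=\lambda(\kappa-1)\bar\beta_1\longrightarrow\frac{4\lambda\sqrt\kappa}{q^{-m}-q^m}>\frac{\varepsilon q^m}{\sqrt\kappa}.$$
Thus, for a large $\Lambda$ depending only on $m,\kappa,\varepsilon$, condition (3.5) holds and
$$\delta\ge\varepsilon q^m/\sqrt\kappa. \tag{3.7}$$
Any rational $u_0\in[u/\kappa,u]$ puts all the weights in $[1,\kappa]$.

### 3.2. Bounded total penalty

Take $t_+=1$, $t_-=0$, $u_0=1$, $\lambda=\varepsilon m/4$ and $\Lambda=\lceil40(m/\varepsilon^3)^{1/2}\rceil$. For end values $1$ and $0$, the Cauchy–Schwarz inequality and linear interpolation give
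$$\varepsilon/4\le\phi\le\varepsilon/4+m/\Lambda^2\le\varepsilon/2.$$
The constant vector gives $2(\phi-\delta)\le m/\Lambda^2$. Therefore
$$\delta\ge\varepsilon/8. \tag{3.8}$$
Again by Cauchy–Schwarz,
$$\bar\beta_l^2\le(1+m/\lambda)\Big[\bar\beta_0^2+\lambda\sum_{i=1}^m(\bar\beta_i-\bar\beta_{i-1})^2\Big].$$
Hence $\omega\le m(1+4/\varepsilon)/\Lambda^2\le\varepsilon^2/320$, and (3.5) holds. The weights lie in $[0,1]$. Finally, $\sum_{i,s}Q_{i,s}$ is diagonal with entries at most $4\lambda\Lambda^2$, so
$$\rho\Big(I+Q_0+\sum_{i,s}Q_{i,s}\Big)\le2+4\lambda\Lambda^2\le(42m/\varepsilon)^2. \tag{3.9}$$

### 3.3. Discussion

The oracle gains by knowing the sign of the correlation between the ends of each path. It pays the cost $\omega$ for fitting the interior.

In Example 1, strong penalties make that cost as small as we please. A gain of order $q^m$ then survives on paths of every length. In Example 2, the cost cannot be suppressed, and the construction works for lengths up to order $\sqrt b$. Theorem 3 shows that no other construction can lower the order of the critical exponent.

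The lower bounds concern the worst case over penalties, and special families may be easier. The estimators solve large convex programs and are not offered as practical algorithms. The constants in (2.13) do not match.

## 4. Proofs

Three propositions are needed. They concern estimated risk, computation and the halving step.

**Proposition 1.** *Assume A1 and A2. Let $\mathcal F$ be a nonrandom finite set of $p\times p$ matrices with spectral norms at most $\tau$, where $\tau\ge1$. Let $\mathcal T$ be a nonrandom set of matrices with spectral norms at most $2$, each within spectral distance $s\le1$ of the convex hull of $\mathcal F$. Put*
$$Z=\sup_{T\in\mathcal T}\big\{|\hat r(T)-r(T)|+|\ell(T)-r(T)|\big\},\qquad\mu=p^{-1}\log(2\,\#\mathcal F).$$
*Then $\mathrm EZ\le C(s+\tau^2\mu^{1/6}+v)$.*

*Proof.* Replacing $\hat\sigma^2$ by $\sigma^2$ changes $\mathrm EZ$ by at most $5v$. After this replacement, the functions (2.1) are bounded and Lipschitz on $\{\rho(T)\le3\}$, with constant $C(1+|w|^2/p)$. Since $\mathrm E|w|^2=p\sigma^2$, we may assume $\mu\le1$. At a further cost $Cs$, we may take the supremum over the convex hull of $\mathcal F$.

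Let $T=\sum\pi_iT_i$ be a convex combination of members of $\mathcal F$, and put $G_i=I-T_i$. Each of $\hat r(T)-r(T)$ and $\ell(T)-r(T)$ is an average, with weights $\pi_i\pi_j$, of variables
$$p^{-1}\big[2w'A\xi+w'Bw-\sigma^2\operatorname{tr}B\big]. \tag{4.1}$$
In the first case, $A=B=G_i'G_j$. In the second, $A=-T_i'G_j$ and $B=T_i'T_j$. There are at most $2(\#\mathcal F)^2$ such variables, and $\rho(A),\rho(B)\le4\tau^2$.

Truncate the errors at $\chi=\mu^{-1/6}$ and recenter them. Call the result $e^\circ$, and put $w^\circ=U'e^\circ$. The fourth moment gives
$$\mathrm E|w-w^\circ|^2\le Cp/\chi^2,\qquad|\sigma^2-\operatorname{Var}e_1^\circ|\le C/\chi.$$
By Cauchy–Schwarz, substituting $w^\circ$ and $\operatorname{Var}e_1^\circ$ in (4.1) changes the expected maximum absolute value by at most $C\tau^2/\chi$.

The components of $e^\circ$ are independent, centered and bounded by $2\chi$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013), applied to $UBU'$, states that
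$$\mathrm P\big\{|w^{\circ\prime}Bw^\circ-\mathrm Ew^{\circ\prime}Bw^\circ|>x\big\}\le2\exp\Big[-c\min\Big\{\frac{x^2}{\chi^4|B|^2},\frac{x}{\chi^2\rho(B)}\Big\}\Big]$$
for an absolute $c>0$. Here $|B|\le4\tau^2\sqrt p$. Hoeffding's inequality applies to the linear term, because $|UA\xi|\le4\tau^2\sqrt{ap}$. A union bound and integration bound the expected maximum by $C\tau^2\chi^2\sqrt\mu$. Both $\chi^{-1}$ and $\chi^2\sqrt\mu$ equal $\mu^{1/6}$. □

**Proposition 2.** *Suppose that a closed convex set contains a given rational ball, lies in another, and has a polynomial-time membership test for rational points. Then a feasible point that minimizes a rational convex quadratic function to a given rational accuracy can be found in polynomial time.*

This is a standard consequence of the ellipsoid method (Grötschel et al., 1988, Section 4.3).

We apply it by storing $T$ as $UTU'$. This representation preserves products, transposes, traces, norms and the semidefinite order. The matrices $UU'=XH^{-1}X'$ and $UV_iU'=XH^{-1}Q_iH^{-1}X'$ are rational. Polynomially many digits of the data determine $\hat r$ to within $1/(4p)$ on $\{\rho(T)\le2\}$, and determine the final fit to within $1/p$. The resulting errors are absorbed in the stated bounds.

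**Proposition 3.** *Let $T,S,F$ be $p\times p$ matrices with $\rho(I-T)\le1$, $\rho(I-S)\le1$ and $\rho(F)\le1/16$. Put*
$$D=S-T,\qquad Y=D-D'FD,\qquad T^+=I-\Big(I-\frac{Y'Y}{128}\Big)\Big(I-T-\frac Y2\Big).$$
*Then $\rho(I-T^+)\le1$ and, for every $\xi$ and $\sigma^2$,*
$$r(T^+)\le\tfrac12r(T)+\tfrac12r(S). \tag{4.2}$$

*Proof.* We have $\rho(D)\le2$ and $Y=(I-D'F)D$, with $\rho(D'F)\le1/8$. Hence $\frac78|Dx|\le|Yx|\le\frac98|Dx|$ for all $x$. It follows that $W=Y'Y/128$ satisfies
$$D'D/256\preceq W\preceq D'D/100\preceq I. \tag{4.3}$$
Put $\bar T=(T+S)/2$ and
$$G=I-T-Y/2=I-\bar T+D'FD/2.$$
Then $\rho(G)\le9/8$ and $I-T^+=(I-W)G$.

Consider the bias first. Fix $x$ and put $u=Gx$. Since $(I-\bar T)x=u-D'FDx/2$,
$$|(I-\bar T)x|^2\ge|u|^2-\tfrac1{16}|Du||Dx|\ge|u|^2-\tfrac1{256}|Du|^2-\tfrac14|Dx|^2.$$
By (4.3),
$$|(I-W)u|^2\le|u|^2-u'Wu\le|u|^2-\tfrac1{256}|Du|^2.$$
Combining these inequalities with the parallelogram law gives
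$$|(I-T^+)x|^2\le|(I-\bar T)x|^2+\tfrac14|Dx|^2=\tfrac12|(I-T)x|^2+\tfrac12|(I-S)x|^2. \tag{4.4}$$
In particular, $\rho(I-T^+)\le1$.

For the variance, note that $T^+-\bar T=WG-D'FD/2$ and $\rho(T^++\bar T)\le4$. Thus
$$\begin{aligned}
|T^+|^2-|\bar T|^2&=\operatorname{tr}\big[(T^+-\bar T)'(T^++\bar T)\big]\\
&\le4\big[\rho(G)\operatorname{tr}W+\tfrac12\rho(F)|D|^2\big]\\
&\le4\big(\tfrac9{800}+\tfrac1{32}\big)|D|^2\le\tfrac14|D|^2.
\end{aligned}$$
The parallelogram law now gives $|T^+|^2\le\frac12|T|^2+\frac12|S|^2$. Together with (4.4) at $x=\xi$, this proves (4.2). □

Below, $\tilde t$ denotes a nonrandom minimizer of risk over $N$.

### 4.1. Proof of Theorem 1

Fix $s\in(0,1]$. In Example 1, round $t$ down to a point $t^\circ$ on a grid of mesh $s$ starting at $1$. Then $M(t^\circ)\preceq M(t)\preceq(1+s)M(t^\circ)$, so $\rho(S(t)-S(t^\circ))\le s$. In Example 2, a grid of mesh $s/b$ gives the same conclusion, because then $\rho(M(t)-M(t^\circ))\le s$.

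Each grid has logarithmic cardinality $O(k)=o(p)$. Proposition 1, with $\mathcal T=\{S(t):t\in N\}$, gives $\limsup\mathrm EZ\le Cs$. Since $\ell(S(\hat t))\le r^*+3Z$ and $s$ is arbitrary, the result follows. □

### 4.2. Proof of Theorem 2

*Approximation.* Define a polynomial $P$ of degree $2h$ by
$$1-xP(x)=\psi_{2h+1}\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/\psi_{2h+1}\Big(\frac{\kappa+1}{\kappa-1}\Big). \tag{4.5}$$
The denominator equals $(q^{2h+1}+q^{-2h-1})/2$. On $[1,\kappa]$, therefore, $P(x)\le2$ and $|P(x)-1/x|\le2q^{2h+1}$.

An odd Chebyshev polynomial is at most $1$ on $(-\infty,1]$ and increases on $[1,\infty)$. So the right side of (4.5) is below $1$ for $x>0$ and above $1$ for $x<0$. Hence $P\ge0$ on the real line, and $P$ is a sum of two squares of real polynomials of degree at most $h$.

The matrix $A=I+\sum(\tilde t_i-1)W_i$ has spectrum in $[1,\kappa]$, and $S(\tilde t)=M_0^{-1/2}A^{-1}M_0^{-1/2}$. Every polynomial in $A$ of degree at most $h$ belongs to $\mathcal B$. Thus $T^*=M_0^{-1/2}P(A)M_0^{-1/2}$ belongs to $\mathcal T_h$. Since $M_0\succeq I$, it is within spectral distance $2q^{2h+1}$ of $S(\tilde t)$, and
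$$r(T^*)\le r^*+Cq^{2h+1}. \tag{4.6}$$

*Uniform accuracy of estimated risk.* The dimension of $\mathcal B$ is at most $K$. If $\{A_i\}$ is a basis, the sums of squares in (2.2) are exactly the matrices
$$\sum_{i,j}\Theta_{ij}A_iA_j,\qquad\Theta\succeq0. \tag{4.7}$$
Diagonalizing $\Theta$ shows that $K$ squares suffice.

Suppose that $\sum_{l\le K}B_l^2\preceq2I$. Put $B=\sum\epsilon_lB_l$, with independent uniform signs $\epsilon_l$. Then $\mathrm EB^2=\sum B_l^2$ and $\rho(B)^2\le2K\le2p$. The inequality for matrix Rademacher series (Tropp, 2012, Theorem 4.1) gives
$$\mathrm P\{\rho(B)\ge x\}\le2p\exp\Big\{-\frac{x^2}{2\rho(\sum B_l^2)}\Big\}\le2pe^{-x^2/4}.$$
Take $\tau=12\log(2p)$. The event $\rho(B)^2>\tau$ has probability at most $1/(4p^2)$. Replacing $B$ by $0$ on this event changes $\mathrm EB^2$ by at most $1/(2p)$ in spectral norm.

The ball $\{B\in\mathcal B:\rho(B)\le\sqrt\tau\}$ has a net of mesh $1/(4p\sqrt\tau)$ with at most $(1+8p\tau)^K$ points. Moving $B$ to the net changes $B^2$ by at most $1/(2p)$. Let $\mathcal F$ consist of the matrices $M_0^{-1/2}B^2M_0^{-1/2}$ with $B$ in the net. Every member of $\mathcal T_h$ is then within $1/p$ of the convex hull of $\mathcal F$. Proposition 1 yields
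$$\mathrm EZ\le C\big[(K/p)^{1/6}\log^3(2p)+v\big].$$
Since $\ell(\hat T)\le r(T^*)+3Z+1/p$, inequality (4.6) proves (2.3).

*Computation.* Conjugation by $M_0^{-1/2}$ turns $W_i$ into $M_0^{-1}V_i$, whose stored form is rational. The conjugated coefficients spanning $\mathcal B$ can be computed by recursion on the degree. There are at most $K\le p$ of them and $h<K$, so time and bit length are polynomial. The Frobenius inner products of the original coefficients are traces of products of the conjugated ones, and hence rational.

Rational Gram–Schmidt and rescaling give an orthogonal basis with $1/2\le|A_i|\le1$. The stored forms of $M_0^{-1/2}A_iA_jM_0^{-1/2}$ are rational. In the variable $\Theta$ of (4.7), the constraints are $\Theta\succeq0$ and $T\preceq2M_0^{-1}$, which can be tested exactly. Taking traces in (4.7) shows that every feasible $\Theta$ has trace at most $8p$, and that every $\Theta\succeq0$ with trace at most $1$ is feasible. Proposition 2 applies. □

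### 4.3. Proof of Theorem 3

*Rounding.* By (2.6), $\dim\mathcal L(T_j)\le K\le p$. Choose, by a deterministic rule depending only on $T_j$, the design and the family, a Frobenius-orthogonal basis $\{A_i\}$ with $1/2\le|A_i|\le1$.

Write the approximate minimizer in (2.7) as $I-\sum u_iA_i$. Then $|u_i|\le2\sqrt p$. Round it in two stages.

1. Round each $(1-1/p)u_i$ toward zero to a multiple of $1/(2p^2)$. Let $G$ be the resulting combination of the $A_i$.
2. Round the entries of $UGU'$ toward zero to multiples of $1/(2np)$, obtaining $\tilde G$. Set $T_{j+1}=I-U'\tilde GU$.

Each rounding has Frobenius error at most $1/(2p)$. Hence $\rho(I-T_{j+1})\le1$, and $T_{j+1}$ is within spectral distance $2/p$ of the approximate minimizer. It follows that $\hat r(T_{j+1})$ exceeds the minimum over (2.7) by at most
$$Z_0=p^{-1}\big(1+4|z|^2/p+4\hat\sigma^2\big),\qquad\text{where}\quad\mathrm EZ_0\le C(1/p+v). \tag{4.8}$$

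*Uniform accuracy of estimated risk.* Given $T_j$, the first rounding has at most $(1+8p^{5/2})^K\le(2p)^{4K}$ possible outcomes. The second is deterministic.

Let $\mathcal F$ contain every matrix $T$ that can occur among $T_0,\dots,T_J$ for some data, together with the corresponding matrices $I-\Gamma(T,\tilde t)$. This set is nonrandom, and
$$\#\mathcal F\le2(J+1)(2p)^{4KJ}.$$
Since $I\preceq M(\tilde t)\preceq bI$, Proposition 3 applies with $S=S(\tilde t)$ and $F=f(M(\tilde t))$. In particular, all members of $\mathcal F$ have spectral norm at most $2$. Proposition 1 with $\mathcal T=\mathcal F$ bounds $\mathrm EZ$ by (2.8).

*Recursion.* The matrix $T_j^+=I-\Gamma(T_j,\tilde t)$ is feasible in (2.7), by Proposition 3 and the definition of $\mathcal L(T_j)$. Therefore
$$\begin{aligned}
r(T_{j+1})&\le\hat r(T_{j+1})+Z\le\hat r(T_j^+)+Z+Z_0\\
&\le r(T_j^+)+2Z+Z_0\le\tfrac12r(T_j)+\tfrac12r^*+2Z+Z_0.
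\end{aligned}$$
Since $r(T_0)=\sigma^2$ and $2^{-J}\le1/p$, iteration gives
$$\ell(T_J)\le r(T_J)+Z\le r^*+\sigma^2/p+5Z+2Z_0.$$
Also $|\hat r(T_J)-\ell(T_J)|\le Z$. Taking expectations proves both bounds.

*Computation.* The second rounding bounds the bit length of $UT_jU'$ by a polynomial that does not depend on $j$. The polynomial $\Gamma(T_j,t)$ has at most $K\le p$ coefficients and degree at most $3d<K$. Its stored coefficients and the basis $\{A_i\}$ can thus be computed exactly in polynomial time.

In the coordinates $u$, the set (2.7) contains the unit ball and lies in the ball of radius $2\sqrt p$. Membership is the test $G'G\preceq I$. Proposition 2 applies in each of the $J$ rounds. □

### 4.4. Proof of Theorem 4

Take $m=\lfloor2/\gamma\rfloor+1$. Then
$$m\ge3,\qquad m>2/\gamma,\qquad m\le2/\gamma+1\le3/\gamma,\qquad m+1\le4/\gamma. \tag{4.9}$$
Choose a rational $\alpha\in(1/\gamma,m/2)$ and put $n_1=\lceil n_0^\alpha\rceil$. The family (3.1) has $k=2n_0+1\le p^\gamma$ for large $n_0$.

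For Example 1, use the constants of Section 3.1. For Example 2, use those of Section 3.2. By (3.9) and (4.9), the latter family satisfies the bound $b$ when $\gamma\ge126/(\varepsilon\sqrt b)$. In either case the constants do not depend on $n_0$, and the penalties can be written down in polynomial time.

Put $s=\varepsilon\delta/15$. Suppose that some polynomial-time estimator $\hat\eta$ has maximum regret at most $s/(m+1)$ for all large $p$. Given a parity system, perform the following trial. Generate $\eta$ by (3.2), add standard normal noise, and run the estimator. Declare success if
$$|\hat\eta-\eta|^2\le n_1(1-s). \tag{4.10}$$
The test can evaluate this loss because it generated $\eta$ itself.

*Systems with a good assignment.* Suppose that a fraction at least $1/2+\varepsilon$ of the equations can be satisfied. The variable $|\eta|^2$ is $\chi^2_{2n_1}$, and $p\ge4n_1$. So the event $\Omega=\{|\eta|^2\le p\}$ has probability $1-o(1)$. Apply the regret bound conditionally on $\eta$, and then use (3.6):
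$$\mathrm E\big[|\hat\eta-\eta|^2\mathbf 1_\Omega\big]\le p\,\mathrm Er^*+\frac{ps}{m+1}\le n_1(1-2s).$$
By Markov's inequality, the trial fails with probability at most
$$\frac{1-2s}{1-s}+o(1)\le1-s+o(1),$$
uniformly over such systems.

*Random systems.* Now the $2n_1$ end components of $\eta$ are independent standard normal variables, independent of the penalties. Condition on $y$, the penalties and the estimator's coins. The end components are then independent normal variables with variance $1/2$, and $\hat\eta$ is fixed. A noncentral chi-square variable is stochastically larger than a central one, so $|\hat\eta-\eta|^2$ is stochastically at least $\chi^2_{2n_1}/2$. The trial succeeds with probability $o(1)$.

*The test.* Repeat the trial $\lceil2/s\rceil$ times with fresh randomness, and accept if any trial succeeds. A system with a good assignment is accepted with probability at least $1-e^{-2}-o(1)$. By a union bound, a random system is accepted with probability $o(1)$.

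The estimator reads only polynomially many digits. Sampling the normal variables to a sufficiently large polynomial number of digits reproduces those digits except with probability $o(1)$. It also decides (4.10) up to an additive error of $1$, which does not affect the argument. The test therefore runs in polynomial time and contradicts Hypothesis H.

Consequently, the relevant $\Delta_i$ is at least
$$\frac{s}{m+1}\ge\frac{\varepsilon\delta\gamma}{60}.$$
Substituting (3.7) with $m\le2/\gamma+1$ gives (2.10). Substituting (3.8) gives (2.11). □
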